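# Probably Correct Stable Matching at Nearly Optimal Cost in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform samples matchings in a two-sided market with at most $n$ agents per side, observes noisy rewards, and must output a stable matching with probability $1-\delta$. Neither side knows its preferences, and there may be exponentially many stable matchings. We show that, as $\delta\to0$, the sample complexity of every instance is $\Theta(H^\star\ln(1/\delta))$, where $H^\star$ is the value of a min-max cut problem on the rotation poset. For every $\varepsilon>0$, a polynomial-time algorithm comes within a factor $O(n^\varepsilon)$ of this bound. No polynomial-time algorithm comes within a constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The main tool is an $O(N^\varepsilon)$-approximation for directed min-max cut problems of size $N$, which also improves the square-root approximation known for Min-Max $s$–$t$ Cut. When pairs are sampled one at a time, we obtain a constant factor in polynomial time.

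## 1 Introduction

A matching between two sets of agents is *stable* if no two agents prefer each other to their partners (Gale and Shapley, 1962). On many platforms, agents discover their preferences only by being matched. The platform must then experiment before it can recommend a matching, and it wants to stop as early as the market allows.

How early depends on which stable matching it tries to confirm. One stable matching may rest on a near-tie that takes very long to resolve, while another is easy to check. Moreover, each agent meets only one partner per round, so the time needed is set by the agent with the most comparisons to make. An optimal learner must therefore search all stable matchings for the one with the smallest bottleneck. We determine what this search can achieve, both statistically and in polynomial time.

### 1.1 Related work

Bandit learning of stable matchings goes back to Das and Kamenica (2005) and Liu et al. (2020). Athanasopoulos, George and Dimitrakakis (2025, 2026) study identification of the player-optimal stable matching. Their second paper, whose sampling model we adopt, gives elimination algorithms and an implicit lower bound. It asks for matching algorithms and for efficient approximations of the underlying optimization problem.

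We address these questions for the other standard objective, in which *any* stable matching is accepted. Hosseini et al. (2024) introduced it under one-sided uncertainty. Basu (2025) explores uniformly until a super-stable matching appears, which takes $O(n\log T/\Delta_{\mathcal A}^2)$ rounds for horizon $T$ and an admissible gap $\Delta_{\mathcal A}$. Pagare et al. (2025) sample one pair at a time and prove asymptotic optimality under one-sided uncertainty. They assume a unique stable matching, and name the optimization over all stable matchings as the obstacle to removing that assumption. The principle that the cheapest correct answer governs asymptotic sample complexity is due to Degenne and Koolen (2019). Our algorithm follows the explore-then-verify scheme of Karnin (2016).

Irving et al. (1987) optimize linear objectives over stable matchings by a minimum cut. Mai and Vazirani (2018) express vulnerability to preference errors through arcs between rotations, and we use the same device. Our objective, however, is a maximum of many cut functions. Such problems are hard to approximate (Kasperski and Zieliński, 2009). For the special case Min-Max $s$–$t$ Cut, the best ratio we know of is $O(\sqrt{|V|})$, due to Charikar et al. (2017). Li et al. (2024) treat the analogous path problem. Our rounding uses the relaxation of Sherali and Adams (1990), recursive conditioning as in Rothvoß (2011), and the geometric radii of Linial and Saks (1993).

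### 1.2 Contributions

- **Min-max cuts.** We approximate the directed min-max cut problem within $O(N^\varepsilon)$ in polynomial time, and within $N^{o(1)}$ in quasi-polynomial time (Theorem 4.2).
- **Learning algorithm.** We identify a stable matching in polynomial time using $\tilde O\big(n^\varepsilon H^\star(\ln(1/\delta)+n)\big)$ rounds. With unrestricted computation, the factor $n^\varepsilon$ disappears (Theorem 5.1).
- **Statistical lower bounds.** The term $H^\star\ln(1/\delta)$ is necessary on every Gaussian instance, and the term $nH^\star$ is necessary on some (Theorems 6.1 and 6.2).
- **Computational lower bound.** The factor $n^\varepsilon$ cannot be replaced by a constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 6.3).

Sections 2 and 3 set up the problem. Section 4 finds a stable matching that is cheap to verify, and Section 5 turns this into a learner. Section 6 states the lower bounds. All proofs are in the Appendix.

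## 2 Background

There are nonempty sets of players $\mathcal P$ and arms $\mathcal A$, with $n=\max\{|\mathcal P|,|\mathcal A|\}\ge2$. Each agent $v$ has distinct utilities $\mu_{v,u}\in(0,1)$ for the agents $u$ on the opposite side. Being unmatched is worst, and we write $\mu_{v,\bot}=-\infty$. The partner of $v$ in a matching $m$ is $m(v)$.

**Definition 2.1 (Margin).** The margin of a pair $e=(p,a)$ in $m$ is
$$\Delta_e(m)=\max\{\mu_{p,m(p)}-\mu_{p,a},\ \mu_{a,m(a)}-\mu_{a,p}\}.$$
The two differences are the *gaps* of $e$ at $p$ and at $a$. The matching is *stable* if $\Delta_e(m)>0$ for all $e\notin m$. A *stable pair* is a pair that belongs to some stable matching.

We use two classical facts (Irving and Leather, 1986; Gusfield and Irving, 1989).

**Fact 2.2.** If $e$ is a stable pair and $m$ is stable, the two gaps of $e$ in $m$ are not both positive.

**Fact 2.3.** One can compute in polynomial time a poset of at most $n^2$ *rotations*, with an efficiently computable map from its down-sets onto the stable matchings. The rotations involving a given agent form a chain, and the agent's partner depends only on how many of them lie in the down-set. Along this chain, a player's utility does not increase and an arm's utility does not decrease.

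For sides of unequal size, both facts follow by adding dummy agents whom everyone ranks last.

### 2.1 Min-Max Cuts

An instance of **min-max cut** consists of a directed multigraph $(V,E)$, terminals $s\ne t$, a set of *hard* arcs, and rational weight functions $w_1,\dots,w_K:E\to\mathbb Q_{\ge0}$. A set $S\subseteq V$ *cuts* the arc $(a,b)$ if $a\in S$ and $b\notin S$. It is *admissible* if $s\in S$, $t\notin S$, and it cuts no hard arc. Its $k$-th *load* is the total $w_k$-weight of the arcs it cuts. We assume that an admissible set exists, and write $\mathrm{OPT}$ for the least possible maximum load.

## 3 Learning Problem

In each round, the algorithm selects a matching $m$. Every matched agent $v$ receives an independent $1$-sub-Gaussian reward with mean $\mu_{v,m(v)}$, which the algorithm observes. After $\tau$ rounds it stops and outputs a matching. An instance is *Gaussian* if all rewards are normal with variance one.

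**Definition 3.1.** An algorithm is *$\delta$-correct* if, on every instance, it stops almost surely and its output is stable with probability at least $1-\delta$. It is *efficient* if it spends expected time $\mathrm{poly}(n,T,\ln(1/\delta))$ on its first $T$ rounds, reading rewards digit by digit.

**Definition 3.2 (Verification cost).** For a stable matching $m$, let
$$H(m)=\max_{v\in\mathcal P\cup\mathcal A}\ \sum_{e\ni v,\ e\notin m}\Delta_e(m)^{-2},\qquad H_\Sigma(m)=\sum_{e\notin m}\Delta_e(m)^{-2}.$$
Their minima over stable matchings are $H^\star$ and $H^\star_\Sigma$. Both are at least $1$.

The second quantity belongs to the *pair model* of Pagare et al. (2025), where each round samples a single pair.

**Relation to earlier gaps.** The bound of Basu (2025) is governed by the best smallest margin, $\Delta_{\mathcal A}=\max_{m\text{ stable}}\min_{e\notin m}\Delta_e(m)$. We have $\Delta_{\mathcal A}^{-2}\le H^\star\le n\Delta_{\mathcal A}^{-2}$. Appendix C.2 contains markets with $H^\star=O(\Delta_{\mathcal A}^{-2})$ in which the player-optimal and arm-optimal matchings both have arbitrarily larger cost.

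## 4 Finding a Cheap Stable Matching

In this section the utilities are known rational numbers.

**Proposition 4.1.** One can construct in polynomial time a min-max cut instance with $O(n^4)$ vertices and arcs and one weight function per agent. Its admissible sets map onto the stable matchings, and the maximum load of a set equals $H(m)$ for its matching $m$. Moreover, $H_\Sigma$ can be minimized exactly in polynomial time.

**Theorem 4.2.** Let $N\ge2$ bound $|V|$, $|E|$ and $K$. For every integer $D\ge1$, a randomized algorithm returns an admissible set with maximum load at most
$$N^{2/D}\,\big(O(\log N)\big)^{4D+4}\cdot\mathrm{OPT}.$$
Its expected running time is $N^{O(D)}$ times a polynomial in the input length.

Taking $D=\lceil3/\varepsilon\rceil$ gives ratio $O_\varepsilon(N^\varepsilon)$. Taking $D\approx\sqrt{\log N/\log\log N}$ gives ratio $2^{O(\sqrt{\log N\log\log N})}$. Min-Max $s$–$t$ Cut is the case with two opposite arcs per edge and one weight function per vertex, supported on its incident arcs.

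**Idea of the proof.** A relaxation assigns each vertex a level in $[0,1]$. Cutting at a random level preserves every load in expectation, but one load may be concentrated at that level. We therefore rebuild the cut near the chosen level as a union of intersections of many other cuts. Each is obtained recursively, after conditioning the relaxation on separating two vertices. Every arc is handed to only $O(\log^2N)$ recursive calls, and the calls are independent, so the loads concentrate. The recursion shrinks the set of arcs by a factor $N^{1/D}$ at each step, while multiplying the error only by a polylogarithmic factor.

An *$\alpha$-planner* takes utilities and returns a stable matching $m$ with $H(m)\le\alpha H^\star$.

**Corollary 4.3.** For every $\varepsilon>0$ there is an $O_\varepsilon(n^\varepsilon)$-planner with expected polynomial running time.

## 5 Verification Algorithm

By Kőnig's edge-coloring theorem, a multiset of pairs in which each agent occurs at most $b$ times can be sampled in $b$ rounds. Algorithm 1 schedules its samples this way and uses fresh samples in every step.

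**Algorithm 1.** For phases $\ell=1,2,\dots$, let $\xi_\ell=2^{-\ell/2}/8$ and $\beta_\ell=\ln(20n^2\ell^2/\delta)$.

1. **Explore.** Sample every pair $\lceil512\cdot2^\ell\ln(80n^2)\rceil$ times. Clip the empirical means to $[0,1]$. Move each by at most $\xi_\ell/2$ to obtain distinct rationals with $O(\ell+\log n)$ bits.
2. **Plan.** Run the planner on these estimates. Let $\hat m$ be its output, with estimated margins $\hat\Delta_e$ and estimated cost $\hat H(\hat m)$. If $\hat H(\hat m)>2^\ell$, start the next phase.
3. **Verify.** For each $e\notin\hat m$, let $v(e)$ be an endpoint whose estimated gap equals $\hat\Delta_e$. Sample $e$ exactly $t_e=\lceil64\beta_\ell/\hat\Delta_e^2\rceil$ times. Sample each $f\in\hat m$ exactly $\max\{t_e:v(e)\in f\}$ times, with $\max\emptyset=0$.
4. **Stop.** From these samples, re-estimate the gap of each $e\notin\hat m$ at $v(e)$. If every new estimate is at least $3\hat\Delta_e/8$, output $\hat m$.

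**Theorem 5.1.** With an $\alpha$-planner, Algorithm 1 is $\delta$-correct and
$$\mathbb E[\tau]=O\Big(\alpha H^\star\big(\ln(1/\delta)+n\ln n+\ln\ln(4\alpha H^\star)\big)\Big).$$
Exhaustive planning gives $\alpha=1$, and Corollary 4.3 gives an efficient algorithm with $\alpha=O_\varepsilon(n^\varepsilon)$.

In the pair model, replacing $H$ by $H_\Sigma$ gives an efficient $\delta$-correct algorithm with
$$\mathbb E[\tau]=O\Big(H_\Sigma^\star\big(\ln(1/\delta)+n^2\ln n+\ln\ln(4H_\Sigma^\star)\big)\Big).$$

## 6 Lower Bounds

The first bound holds as soon as $\delta$ is polynomially small, although there may be exponentially many correct answers.

**Theorem 6.1.** Let $\delta\le(2n)^{-16}$. On every Gaussian instance, every $\delta$-correct algorithm satisfies $\tau\ge\frac18H^\star\ln(1/\delta)$ with probability at least $3/4$. In the pair model, the same holds with $H_\Sigma^\star$.

The second shows that locating a cheap matching can cost $n$ times its verification cost.

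**Theorem 6.2.** Let $n$ be even, $h\ge2(n+1)^3$ and $\delta\le(2n)^{-16}$. For every $\delta$-correct algorithm, there is a Gaussian instance with $H^\star\le h$ and $\mathbb E[\tau]\ge nh/64$.

The third separates efficient from unrestricted learners. Let $\Delta_{\min}$ be the smallest difference between two utilities of one agent.

**Theorem 6.3.** Suppose that, for some constants $C,C'\ge1$, an efficient algorithm is $\delta$-correct for every input $\delta$ and satisfies
$$\mathbb E[\tau]\le C\,H^\star\ln(1/\delta)+(n/\Delta_{\min})^{C'}$$
on all Gaussian instances. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.

Since $H^\star\le n\Delta_{\min}^{-2}$, Algorithm 1 with exhaustive planning does satisfy a bound of this form. The obstruction is therefore purely computational.

## 7 Conclusion

At high confidence, the cost of learning a stable matching is the value of a min-max cut, up to a constant. Efficient learners can approach it within any fixed power of $n$, but not within a constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The exact subpolynomial loss remains open. Our planner has running time $n^{O(1/\varepsilon)}$, so it is a theoretical tool rather than a practical one. Finally, our results concern stability alone: certifying player-optimality is a different task, which we have not treated.

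## Appendix Outline

Appendices A, B and C prove the results of Sections 4, 5 and 6, respectively.

## A Analysis of Section 4

### A.1 Proof of Proposition 4.1

The vertices are the rotations together with $s$ and $t$. Add a hard arc from each rotation to each of its predecessors. The admissible sets $S$ are then exactly the down-sets with $s$ added.

By Fact 2.3, for a player $p$ and a number $z$, the condition $\mu_{p,m(p)}\le z$ is equivalent to $x\in S$ for some vertex $x$. For an arm $a$, the condition $\mu_{a,m(a)}\le z$ is equivalent to $y\notin S$ for some vertex $y$. The terminals represent conditions that always or never hold.

Fix $e=(p,a)$, and let $G_p,G_a$ be its gaps in the stable matching $m$. Let $z_1<\dots<z_r$, with $r\le2n$, list the positive values that either gap can take. Put $z_{r+1}=\infty$. The contribution of $e$, which is $\Delta_e(m)^{-2}$ if $e\notin m$ and zero otherwise, equals
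$$\sum_{i=1}^r\big(z_i^{-2}-z_{i+1}^{-2}\big)\,\mathbf 1\{0<\Delta_e(m)\le z_i\}.$$
We express each indicator through arcs.

- If $e$ is not a stable pair, its margin is always positive. The event is $\{G_p\le z_i,\ G_a\le z_i\}$, which says that one particular arc is cut.
- If $e$ is a stable pair, Fact 2.2 splits the event into the disjoint events $\{0<G_p\le z_i\}$ and $\{0<G_a\le z_i\}$. Each says that one particular arc is cut.

Stable pairs can be read off the chains of Fact 2.3. Add these arcs, with weight $z_i^{-2}-z_{i+1}^{-2}$ in $w_p$ and $w_a$ and weight zero for other agents. The load of each agent is now its sum in Definition 3.2.

Finally, $H_\Sigma$ is half the sum of all loads. It is minimized by an ordinary minimum $s$–$t$ cut with infinite capacity on hard arcs. ∎

### A.2 Useful lemmas

We use the following Chernoff bound. If $Z$ is a sum of independent $[0,1]$-valued variables and $y\ge6\,\mathbb E Z$, then
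$$\Pr(Z\ge y)\le2^{-y}.\tag{1}$$
Fix the parameters
$$J=\lceil\log_2N\rceil,\qquad L=48J,\qquad q=\lfloor N^{1/D}\rfloor+1,$$
$$\gamma=\frac1{2J(J+1)},\qquad\rho=\frac{\gamma}{4q},\qquad\lambda=\frac{\rho}{2J},\qquad c=\frac{16L^2}{\gamma}.$$

**Lemma A.1 (Shifts).** Let $z_{iv}$ be real numbers, where $i$ and $v$ each take at most $N$ values. In expected polynomial time one can find integers $b_i\in\{0,\dots,J\}$ with the following property. For every $v$ such that $z_{iv}>b_i$ for all $i$, at most $L$ indices $i$ satisfy $z_{iv}\le b_i+2$.

*Proof.* Draw the $b_i$ independently, with $\Pr(b_i\ge l)=2^{-l}$ for $0\le l\le J$. Fix $v$ and put $\pi_i=\Pr(z_{iv}\le b_i)$.

If $\sum_i\pi_i\ge\ln(2N)$, the premise holds for $v$ with probability at most $1/(2N)$. Otherwise, use
$$\Pr(z_{iv}\le b_i+2)\le4\pi_i+2/N,$$
where the last term covers the case $z_{iv}>J$. The expected number of such indices is at most $4\ln(2N)+2\le8J$. By (1), their number exceeds $L$ with probability at most $1/(2N)$.

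So one draw works for all $v$ with probability at least $1/2$. Repeat until it does. ∎

**The relaxation.** A *local distribution of degree $r$* specifies a distribution for $S\cap W$ for every $W\subseteq V$ with $|W|\le r$, with consistent marginals. Write $\widetilde\Pr$ for the resulting probabilities of events on at most $r$ vertices. Call it *feasible* if
$$\sum_e w_k(e)\,\widetilde\Pr(B\text{ and }e\text{ is cut})\le\widetilde\Pr(B)\tag{2}$$
for every $k$ and every event $B$ that fixes the membership of at most $r-2$ vertices. Define
$$g(v)=\widetilde\Pr(v\in S),\qquad d(a,b)=\widetilde\Pr(a\in S,\ b\notin S).$$
Then $g(a)-g(b)\le d(a,b)$, and feasibility gives $\sum_ew_k(e)d(e)\le1$. For $r\ge3$, we also have $d(x,b)\le d(x,a)+d(a,b)$.

Suppose $r\ge4$ and $d(x,u)>0$. Conditioning on $\{x\in S,\ u\notin S\}$ yields a local distribution of degree $r-2$, which is feasible by (2). Its functions $g_{xu}$ and $d_{xu}$ satisfy
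$$g_{xu}(u)=0,\qquad g_{xu}(v)\ge1-\frac{d(x,v)}{d(x,u)},\qquad d_{xu}(e)\le\frac{d(e)}{d(x,u)}.\tag{3}$$

**Lemma A.2 (Rounding).** Let $j\ge0$. Given a feasible local distribution of degree $2j+2$, a set $F$ of fewer than $q^j$ arcs, and a number $\sigma$, one can sample a set $S$ such that:

1. always, $\{v:g(v)\ge\sigma+\gamma\}\subseteq S\subseteq\{v:g(v)>\sigma\}$;
2. each $e\in F$ is cut with probability at most $c^jd(e)/\rho$;
3. always, for every $k$, the cut arcs of $F$ have $w_k$-weight at most $c^j/\rho^2$.

The expected number of arithmetic operations is $N^{O(j+1)}$.

*Proof.* We use induction on $j$. If $j=0$, then $F$ is empty and we return $\{v:g(v)\ge\sigma+\gamma\}$. For $j\ge1$, we repeat the following attempt independently until property 3 holds. Call an arc *short* if $d(e)\le\gamma\rho/2$, and *long* otherwise.

**Choice of a level.** Divide $[\sigma,\sigma+\gamma)$ into $2q$ half-open intervals of length $2\rho$. Assign each $(a,b)\in F$ to the interval containing $g(b)$, if there is one. At least $q$ intervals receive at most $|F|/q$ arcs. Choose uniformly among $q$ of them. Call the chosen interval $[\theta-2\rho,\theta)$ and its set of arcs $F_\theta$. Then
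$$|F_\theta|<q^{j-1},\qquad\Pr(e\in F_\theta)\le1/q=4\rho/\gamma.\tag{4}$$

**Choice of subproblems.** Let $X=\{x:g(x)\ge\theta\}$. Apply Lemma A.1 to $z_{xv}=d(x,v)/\lambda-J+1$, for $x\in X$ and $v\in V$. With the resulting shifts $b_x$, set
$$R_x=(J+b_x)\lambda\in[\rho/2,\rho],\qquad O_x=\{u:d(x,u)\ge R_x\}.$$
For each $x\in X$, apply Lemma A.1 again, to $z_{uv}=g_{xu}(v)/\gamma$ for $u\in O_x$ and $v\in V$. With the resulting shifts $b_{xu}$, set $\sigma_{xu}=b_{xu}\gamma$.

For $x\in X$ and $u\in O_x$, let $F_{xu}$ consist of the short arcs $(a,b)\in F$ that satisfy both
$$d(x',b)>R_{x'}-\lambda\ \text{ for all }x'\in X,\qquad d(x,b)\le R_x+\lambda,\tag{5}$$
$$g_{xu'}(a)>\sigma_{xu'}\ \text{ for all }u'\in O_x,\qquad g_{xu}(a)\le\sigma_{xu}+2\gamma.\tag{6}$$
By Lemma A.1, an arc satisfies (5) for at most $L$ vertices $x$. For each of them, it satisfies (6) for at most $L$ vertices $u$. Thus every arc lies in at most $L^2$ sets $F_{xu}$.

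Also, $F_{xu}\subseteq F_\theta$. Indeed, $d(b,b)=0$ and the first part of (5) imply $b\notin X$, so $g(b)<\theta$. The second part gives $g(b)\ge g(x)-d(x,b)\ge\theta-2\rho$.

**Recursion.** Independently for each $x\in X$ and $u\in O_x$, apply the induction hypothesis to the distribution conditioned on $\{x\in S,\ u\notin S\}$, the arcs $F_{xu}$, and the number $\sigma_{xu}$. Let $S_{xu}$ be the result. Put
$$U_x=\bigcap_{u\in O_x}S_{xu},\qquad S=\bigcup_{x\in X}U_x,$$
where an empty intersection is $V$.

**Property 1.** We claim that
$$\{v:d(x,v)\le R_x-\lambda\}\ \subseteq\ U_x\ \subseteq\ \{v:d(x,v)<R_x\}.\tag{7}$$
If $d(x,v)\le R_x-\lambda$ and $u\in O_x$, then (3) gives
$$g_{xu}(v)\ge\lambda/R_x\ge1/(2J)=(J+1)\gamma\ge\sigma_{xu}+\gamma,$$
so $v\in S_{xu}$. If $u\in O_x$, then $g_{xu}(u)=0\le\sigma_{xu}$, so $u\notin S_{xu}$. This proves (7).

Consequently, $S\supseteq X\supseteq\{v:g(v)\ge\sigma+\gamma\}$. Every $v\in U_x$ has $g(v)\ge g(x)-d(x,v)>\theta-\rho>\sigma$.

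**Every cut short arc is cut in a subproblem containing it.** Let $e=(a,b)\in F$ be short and cut by $S$. Choose $x$ with $a\in U_x$. Since $b\notin U_x$, we can choose $u\in O_x$ with $b\notin S_{xu}$. Then $S_{xu}$ cuts $e$. We check that $e\in F_{xu}$.

The vertex $b$ lies in no $U_{x'}$, so (7) gives the first part of (5). The second part follows from $d(x,b)\le d(x,a)+d(e)\le R_x+\lambda$.

The vertex $a$ lies in every $S_{xu'}$, which gives the first part of (6). By (3), $d_{xu}(e)\le2d(e)/\rho\le\gamma$. Hence
$$g_{xu}(a)\le g_{xu}(b)+\gamma<\sigma_{xu}+2\gamma,$$
which is the second part.

**An attempt succeeds with probability at least $1/2$.** Fix $\theta$, all shifts, and $k$. Since $\sum_ew_k(e)d(e)\le1$, the long arcs have total weight at most $2/(\gamma\rho)$.

Let $Z_{xu}$ be the weight of the arcs of $F_{xu}$ cut by $S_{xu}$, divided by $c^{j-1}/\rho^2$. These variables are independent and, by induction, lie in $[0,1]$. Property 2 of the recursive calls and (3) give
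$$\mathbb E\sum_{x,u}Z_{xu}\le\rho\sum_{x,u}\sum_{e\in F_{xu}}w_k(e)\,d_{xu}(e)\le2L^2\sum_ew_k(e)d(e)\le2L^2.$$
By (1), the sum exceeds $12L^2$ with probability at most $1/(2N)$. Take a union bound over $k$. With probability at least $1/2$, every load on $F$ is at most
$$\frac2{\gamma\rho}+\frac{12L^2c^{j-1}}{\rho^2}\le\frac{c^j}{\rho^2}.$$

**Property 2.** For a long arc, the claimed bound exceeds one. By (3), (4) and induction, a single attempt cuts a short arc $e$ with probability at most
$$\frac{4\rho}{\gamma}\cdot L^2\cdot\frac{c^{j-1}}{\rho}\cdot\frac{2d(e)}{\rho}=\frac{c^jd(e)}{2\rho}.$$
Conditioning on success at most doubles this probability.

Finally, there are at most two attempts in expectation, each with at most $N^2$ recursive calls. This gives the running time. ∎

### A.3 Proof of Theorem 4.2

We have $\mathrm{OPT}=0$ exactly when $t$ is unreachable from $s$ along arcs that are hard or have some positive weight. In that case, return the reachable set.

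Otherwise, consider the candidates $z=2^iw_k(e)>0$ with $0\le i\le J$. One of them lies in $[\mathrm{OPT},2\,\mathrm{OPT}]$, because $\mathrm{OPT}$ is a sum of at most $N$ weights.

For each candidate, seek a local distribution of degree $2D+2$ that is feasible for the weights $w_k/z$, has $g(s)=1$ and $g(t)=0$, and has $d(e)=0$ on hard arcs. This is a linear program of size $N^{O(D)}$. An optimal set provides a solution whenever $z\ge\mathrm{OPT}$. So the least candidate with a solution satisfies $z\le2\,\mathrm{OPT}$.

Apply Lemma A.2 to that solution with $j=D$, $F=E$ and $\sigma=0$, noting that $|E|\le N<q^D$. Property 1 separates $s$ from $t$. Property 2 shows that no hard arc is cut. Property 3 bounds every load by $2c^D\rho^{-2}\,\mathrm{OPT}$. The theorem follows from $c=O(J^4)$ and $1/\rho=O(N^{1/D}J^2)$. ∎

## B Proof of Theorem 5.1

In Step 4, the estimate of a gap is a difference of two independent means, each of at least $t_e$ samples. It deviates in a given direction by $\hat\Delta_e/4$ or more with probability at most
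$$\exp(-t_e\hat\Delta_e^2/64)\le e^{-\beta_\ell}.\tag{8}$$
Each error considered below requires a deviation of $3\hat\Delta_e/8$, which leaves room for finite-precision arithmetic.

**Correctness.** If $\hat m$ is unstable, some pair has two negative gaps. By (8), it passes its test with probability at most $e^{-\beta_\ell}$. These probabilities sum to less than $\delta$ over all phases. Almost sure termination follows from the next part.

**Sample complexity.** Let $\ell_0$ be the first phase with $2^{\ell_0}\ge2\alpha H^\star$, and fix $\ell\ge\ell_0$. By a union bound over at most $2n^2$ means, with probability at least $19/20$ all estimates in Step 1 are within $\xi_\ell$ of the truth. On this event, every finite gap or margin is estimated within $2^{-\ell/2}/4$.

Let $m^\circ$ attain $H^\star$. The margins of pairs outside $m^\circ$ are at least $(H^\star)^{-1/2}\ge2^{-\ell/2}$, so each keeps at least $3/4$ of its value. Thus $m^\circ$ is stable for the estimates, and $\hat H(m^\circ)\le2H^\star$. The planner therefore returns $\hat m$ with $\hat H(\hat m)\le2\alpha H^\star\le2^\ell$.

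It follows that $\hat\Delta_e\ge2^{-\ell/2}$ for every $e\notin\hat m$. The true gap at $v(e)$ is then at least $3\hat\Delta_e/4$. By (8), all tests pass except with probability $n^2e^{-\beta_\ell}\le1/20$. Hence phase $\ell_0+i$ is reached with probability at most $10^{-i}$.

In any phase, Step 1 takes $O(2^\ell n\ln n)$ rounds. Step 3 runs only if $\hat H(\hat m)\le2^\ell$, and then each agent occurs in at most $128\beta_\ell2^\ell+n+1$ samples. So phase $\ell$ takes
$$O\big(2^\ell(\ln(1/\delta)+n\ln n+\ln\ell)\big)$$
rounds. Summing over phases, with $2^{\ell_0}\le4\alpha H^\star$, proves the first bound.

In the pair model, Proposition 4.1 provides an exact planner, and the same argument applies to $H_\Sigma$. Step 1 takes $O(2^\ell n^2\ln n)$ samples. Step 3 takes at most $2\sum_et_e=O(\beta_\ell2^\ell+n^2)$ samples.

With a polynomial-time planner, phase $\ell$ needs expected time $\mathrm{poly}(n,2^\ell,\ln(1/\delta))$ and lasts at least $2^\ell$ rounds. Both algorithms are therefore efficient. ∎

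## C Analysis of Section 6

### C.1 Proof of Theorem 6.1

Let $\nu$ be the instance and $x=\frac18\ln(1/\delta)$. Let $N_e(T)$ count the samples of $e$ in the first $T$ rounds.

Fix a pair $e=(p,a)$ and possible partners $i\ne a$ of $p$ and $j\ne p$ of $a$, allowing $\bot$. Suppose these partners give $e$ a margin $\Delta>0$. Let $G$ be the event that the output assigns these partners and $N_e(\tau)\le x/\Delta^2$.

Form a Gaussian instance $\nu'$ by raising each of the two means of $e$ by at most $\sqrt2\Delta$, so that $p$ prefers $a$ to $i$ and $a$ prefers $p$ to $j$. The means can be kept distinct and in $(0,1)$. The shift vector $b$ has $\|b\|^2\le4\Delta^2$. Since $e$ blocks the output on $G$, we have $\Pr_{\nu'}(G)\le\delta$.

Let $\Lambda_T$ be the likelihood ratio of $\nu$ to $\nu'$ after $T$ rounds. Under $\nu'$, the ratio for one sample of $e$ has second moment $\exp(\|b\|^2)$. Hence $\Lambda_T^2\exp(-\|b\|^2N_e(T))$ is a nonnegative martingale with mean one. Optional stopping gives $\mathbb E_{\nu'}[\Lambda_\tau^2\mathbf 1_G]\le\exp(4x)$. By Cauchy–Schwarz,
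$$\Pr_\nu(G)=\mathbb E_{\nu'}[\Lambda_\tau\mathbf 1_G]\le\sqrt{\delta\exp(4x)}=\delta^{1/4}.$$

There are at most $n^4$ choices of $(p,a,i,j)$. So with probability at least $1-\delta-n^4\delta^{1/4}\ge3/4$, the output $m$ is stable and $N_e(\tau)>x\Delta_e(m)^{-2}$ for all $e\notin m$. A round samples at most one pair at each agent, so $\tau\ge xH(m)\ge xH^\star$. In the pair model, $\tau\ge xH_\Sigma(m)\ge xH_\Sigma^\star$. ∎

### C.2 Proof of Theorem 6.2

Index both sides by $\mathbb Z_n$, and give $(p_i,a_j)$ the *level* $l=(j-i)\bmod n$. A pair of level $l$ has utility $(n-l)/(n+1)$ for the player and $(l+1)/(n+1)$ for the arm.

The matchings $m_l$ consisting of all pairs of level $l$ are stable, and there are no others. To see this, let $l\ge1$ be the largest level in a stable matching, attained by $p_i$. He prefers $a_{i+l-1}$, so stability forces that arm to be matched at level $l$, to $p_{i-1}$. By induction, all pairs have level $l$.

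Put $\Delta=\sqrt{2/h}$ and take a small $\eta\in(0,\Delta)$. We obtain a Gaussian instance $\nu$ with the same rankings through two changes:

- Raise the utility of $p_0$ at each odd level $l$ to $\eta$ below his utility at level $l-1$.
- Raise the utility of $a_0$ at each even level $l$ to $\eta$ below her utility at level $l+1$.

Every stable matching now has a pair of margin $\eta$. Let $T=nh/32$. For small enough $\eta$, Theorem 6.1 gives $\Pr_\nu(\tau>T)\ge3/4$.

For even $l$, obtain $\nu_l$ from $\nu$ by lowering the utility of $p_0$ at level $l+1$ by $\Delta$. The rankings remain unchanged. In $m_l$, this pair has margin $\Delta+\eta$, and every other pair outside $m_l$ has margin at least $1/(n+1)$. Thus $H^\star(\nu_l)\le\Delta^{-2}+(n+1)^3\le h$.

The $n/2$ modified pairs all contain $p_0$. Under $\nu$, one of them is therefore sampled at most $2T/n=1/(8\Delta^2)$ times in expectation during the first $\lfloor T\rfloor$ rounds. For the corresponding $l$, the relative entropy between the laws of these rounds under $\nu$ and $\nu_l$ is at most $1/16$. Pinsker's inequality gives $\Pr_{\nu_l}(\tau>T)\ge1/2$, so $\mathbb E_{\nu_l}[\tau]\ge nh/64$. ∎

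### C.3 Proof of Theorem 6.3

A Label Cover instance consists of a bipartite graph with sides $U$ and $W$, label sets $\Sigma_U$ and $\Sigma_W$, and a map $\pi_e:\Sigma_U\to\Sigma_W$ for each edge. A labeling satisfies $e=(u,w)$ if $\pi_e$ sends the label of $u$ to that of $w$. We use the following theorem (Arora et al., 1998; Raz, 1998).

> For every integer $\kappa\ge2$, there are label sets of constant size for which it is NP-hard to distinguish *yes* instances, where all edges can be satisfied, from *no* instances, where no labeling satisfies more than a $\kappa^{-2}$ fraction.

Fix $\kappa>384C$. We encode labels by long codes (Bellare et al., 1998). The decoding uses the fact that a monotone function of low sensitivity has small certificates (Nisan, 1991).

**Variables and arcs.** For each vertex $z$ and each subset $T$ of its label set, create a Boolean variable $(z,T)$. Add the following arcs:

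- for $i\notin T$, a hard arc $(z,T)\to(z,T\cup\{i\})$ and a *soft* arc in the opposite direction;
- for each edge $e=(u,w)$ and $T\subseteq\Sigma_W$, a hard arc $(u,\pi_e^{-1}(T))\to(w,T)$.

The hard arcs form an acyclic graph. An assignment cuts $x\to y$ if $x=1$ and $y=0$. We call the requirements $(u,\Sigma_U)=1$ and $(w,\emptyset)=0$, for $u\in U$ and $w\in W$, the *anchors*.

**The market.** For each variable $x$, create a block with players $p_x,p_x'$ and arms $a_x,a_x'$. Its state $0$ is $\{p_xa_x,\,p_x'a_x'\}$, and its state $1$ is $\{p_xa_x',\,p_x'a_x\}$. Players get $0.9$ in state $0$ and $0.5$ in state $1$. Arms get $0.5$ in state $0$ and $0.9$ in state $1$. Add agents $p_*$ and $a_*$ with utility $0.5$ for each other.

We may assume $n\ge25$. Put $\eta=1/n$. Both utilities of each remaining pair lie in the interval below.

| Pair | Interval |
|---|---|
| $(p_x,a_y)$ for a hard arc $x\to y$ | $(0.6,\ 0.7)$ |
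| $(p_x,a_y)$ for a soft arc $x\to y$ | $(0.5-2\eta,\ 0.5-\eta)$ |
| $(p_*,a_{(u,\Sigma_U)})$ or $(p_{(w,\emptyset)},a_*)$ | $(0.5-2\eta/\kappa,\ 0.5-\eta/\kappa)$ |
| any other pair | $(0,\ 0.2)$ |

Choose the values in the table distinct and on a grid, so that $1/\Delta_{\min}\le\mathrm{poly}(n)$.

**Its stable matchings.** An assignment defines a matching by putting each block in the assigned state and pairing $p_*$ with $a_*$. Only pairs in the first row can block it, and such a pair blocks exactly when its hard arc is cut.

No pair in the table is a stable pair. For the last three rows, both gaps are positive in the stable all-zero assignment, so Fact 2.2 applies. For a hard arc $x\to y$, set to $1$ exactly the variables reachable from $y$ along hard arcs. This assignment is stable, and $x=0$ by acyclicity. Both $p_x$ and $a_y$ then get $0.9$, so Fact 2.2 applies again.

The stable matchings are therefore exactly the assignments that cut no hard arc. In such a matching:

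- a cut soft arc gives a pair with margin in $(\eta,2\eta)$;
- a violated anchor gives a pair with margin in $(\eta/\kappa,2\eta/\kappa)$;
- every other pair outside the matching has margin at least $0.2$.

**Yes instances.** Set $(z,T)=1$ exactly when $T$ contains the label of $z$ in a satisfying labeling. This cuts no hard arc and violates no anchor. Each variable is the tail of at most one cut soft arc and the head of at most one. Hence
$$H^\star\le n^2+25n\le2n^2.$$

**No instances.** Suppose a stable matching has cost below $\kappa n^2/4$. Then it violates no anchor, and each variable is the tail of fewer than $\kappa$ cut soft arcs and the head of fewer than $\kappa$. The hard arcs make the assignment monotone in $T$ at every vertex.

For $u\in U$, take a minimal set $A_u$ with value $1$. All $|A_u|$ soft arcs leaving it are cut, so $|A_u|<\kappa$. For $w\in W$, take a maximal set with value $0$, and let $B_w$ be its complement. All $|B_w|$ soft arcs entering this set are cut, so $|B_w|<\kappa$. The anchors guarantee that these sets exist.

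For an edge $e=(u,w)$, the set $\pi_e^{-1}(\pi_e(A_u))$ contains $A_u$ and so has value $1$ at $u$. Thus $\pi_e(A_u)$ has value $1$ at $w$, and by monotonicity it meets $B_w$. Labels drawn uniformly from the sets $A_u$ and $B_w$ then satisfy each edge with probability greater than $\kappa^{-2}$, a contradiction. Hence
$$H^\star\ge\kappa n^2/4.$$

**Simulating the learner.** Choose $\delta$ to be a negative power of two such that $\Lambda=\ln(1/\delta)$ is polynomial in $n$ and at least $\max\{(n/\Delta_{\min})^{C'},\,16\ln(2n)\}$. Run the learner on simulated Gaussian rewards, and accept if it stops within $12Cn^2\Lambda$ rounds.

On a yes instance, $\mathbb E[\tau]\le3Cn^2\Lambda$. By Markov's inequality, we accept with probability at least $3/4$. On a no instance, Theorem 6.1 gives
$$\tau\ge\kappa n^2\Lambda/32>12Cn^2\Lambda$$
with probability at least $3/4$.

Because the learner is efficient, we can truncate its computation at a polynomial bound and generate the digits it reads to high accuracy. This changes the two probabilities by less than $1/20$. We obtain a bounded-error polynomial-time algorithm for an NP-hard problem, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
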